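# The Inertia Margin of Barrier-Based Adaptive Tracking Control of Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately the inertia of an Euler-Lagrange (E-L) system must be known when a state constraint is enforced by a Barrier Lyapunov Function (BLF) in the update law alone. The loop is studied before saturation and from zero initial position error. For the identity regressor, scalar gains and a relative inertia error $\varepsilon\to0$, all solutions with initial Lyapunov radius below $(1-o(1))\mathfrak m/\varepsilon$ are safe and bounded. The constant $\mathfrak m$ is explicit in the condition number of the nominal inertia, which is assumed to exceed one. It is sharp for two degrees of freedom, and in higher dimensions when the nominal inertia is constant: a slightly larger radius allows infinite torque in finite time. In the same cases, parameter projection onto too large a ball allows a permanent oscillation at the constraint. For two degrees of freedom and general regressors, finite escape is proved from zero tracking error. This requires a nonsymmetric loop gain with positive definite symmetric part, a tight constraint and a suitable large initial estimate.

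## I. Introduction

The inertia matrix of a robot is identified from data and changes with the payload, so it is never known exactly. A controller that promises hard bounds on the state should therefore come with a statement of how much inertia error it tolerates.

BLFs [3] are a standard tool for imposing such bounds. Several adaptive designs keep the certainty-equivalence control law and place the barrier in the update law [2], [4], [5]. A verifiable stability condition for BLF-based adaptation under input limits is given in [6]. Ghosh and Bhasin [1] apply this architecture to E-L systems. They take the inertia as known and leave robustness open. Unknown inertia can be handled by other architectures, such as a torque directed against the error [7], but this does not tell whether the assumption of [1] is harmless.

Classical results do not settle the question. The instabilities of [8] come from unmodeled dynamics, and an inertia error adds none. An inertia error does make the input gain nonsymmetric. However, that gain remains diagonalizable with positive eigenvalues, and Barkana, Teixeira and Hsu [9] showed that this property can replace symmetry in positive-realness arguments for adaptive control. No quantitative inertia margin appears to be known for the barrier law.

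The main contribution of this paper is such a margin, with its exact constant, for the identity regressor and scalar gains (Theorem 1). For a constant nominal inertia with condition number $\chi>1$, the tolerable relative error is asymptotically
$$\frac{2\sqrt\chi}{\chi-1}\cdot\frac{K\kappa}{\mathcal R(0)}\qquad\text{as }\mathcal R(0)\to\infty,$$
where $K$ is the feedback gain, $\kappa$ is the constraint radius and $\mathcal R(0)$ is the initial Lyapunov radius. In the same setting, this threshold also determines the admissible projection radius (Theorem 2). Theorem 3 treats general regressors with two degrees of freedom. For tight constraints and large initial estimates, it covers the manipulator of [1] with an arbitrarily small error in one inertia parameter.

The proofs view the filtered error as a particle driven by a curl force [10] that is concentrated near a wall. They borrow Joachimsthal's billiard integral [11], the net flux of a twist map [12], and the idea of approximating steep potentials by billiards [13]. The versions needed here are proved below.

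## II. Problem Formulation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For $x\in\mathbb R^2$, $x^\perp$ is the rotation of $x$ by $+\pi/2$. Positive constants $C,c$ may change from line to line, and never depend on $\varepsilon$ or on the particular solution.

### A. Problem Statement

Consider the E-L system
$$M(q)\ddot q+f(q,\dot q)=\tau,\qquad q\in\mathbb R^n,\quad n\ge2,\tag{1}$$
where $f$ collects the Coriolis, friction and load forces. The controller uses a nominal inertia $\hat M(q)$.

**Property 1.** The functions $M,\hat M,f$ are smooth, and $M,\hat M$ are symmetric positive definite.

**Assumption 1.** The reference $q_d$ is smooth and is bounded together with its first three derivatives. Moreover, $q(0)=q_d(0)$.

For a constant $\alpha>0$, the tracking error and the filtered error are
$$e=q-q_d,\qquad r=\dot e+\alpha e.\tag{2}$$

**Constraint on plant state:** As in [1], the requirement is $\|r\|<\kappa$. It implies $\|e\|\le\kappa/\alpha$ and $\|\dot e\|\le2\kappa$. Hence $\dot q$ is bounded, and $q$ lies in the compact set $\mathcal Q$ of points at distance at most $\kappa/\alpha$ from the reference path.

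The controller is
$$\tau=\hat M(\psi-Y\hat\theta-Kr),\qquad
\dot{\hat\theta}=\Big(1+\frac1{\kappa^2-\|r\|^2}\Big)\Gamma Y^\top r,\tag{3}$$
with a scalar $K>0$ and $\Gamma=\Gamma^\top>0$. The regressor $Y\in\mathbb R^{n\times m}$ and the feedforward term $\psi$ are smooth functions of $q,\dot q,q_d,\dot q_d,\ddot q_d$. A solution *escapes* if it has a finite maximal time $T$ and $\|\tau(t)\|\to\infty$ as $t\to T$. By (3), this forces $\limsup_{t\to T}\|r\|=\kappa$.

**Constraint on control input:** With $\psi=0$, (3) is the controller of [1] until its first saturation, provided its auxiliary error starts at zero. An escaping solution therefore reaches every torque limit $\tau_{max}$, however large. A solution with bounded torque is unaffected by a sufficiently large limit. Nothing is claimed about the motion after saturation.

Theorems 1 and 2 use the following structure. Theorem 3 does not.

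**Assumption 2.** $Y=I$, $\Gamma=\gamma I$, $\psi=\ddot q_d-\alpha\dot e+\hat M^{-1}\hat f$, and
$$M=\hat M^{1/2}(I+\varepsilon X)\hat M^{1/2},\qquad f=\hat f-\hat M\theta+\varepsilon f_X.\tag{4}$$
Here $\hat f$ is known and smooth, and $\theta\in\mathbb R^n$ is an unknown constant. The *error profile* $X(q)$ is smooth and symmetric with $\|X\|\le1$, and $f_X$ is the Coriolis force generated by $\hat M^{1/2}X\hat M^{1/2}$. The condition number $\chi(q)$ of $\hat M(q)$ exceeds one on $\mathcal Q$.

Thus $(1-\varepsilon)\hat M\le M\le(1+\varepsilon)\hat M$. For constant $\hat M$, the term $\hat M\theta$ is an arbitrary constant load. With $\tilde\theta=\theta-\hat\theta$, define the Lyapunov radius $\mathcal R$ by
$$\mathcal R^2=\|\tilde\theta\|^2+\gamma\|r\|^2+\gamma\log\frac{\kappa^2}{\kappa^2-\|r\|^2}.\tag{5}$$
This is $2\gamma$ times the Lyapunov function of [1] without its saturation terms, and it is nonincreasing when $\varepsilon=0$.

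A solution is *$\delta$-safe* if it exists for all $t\ge0$, $\mathcal R$ is bounded, and $\limsup_{t\to\infty}\mathcal R\le\delta$. Its torque is then bounded, and $\sup_t\|r\|<\kappa$. The objective is to find how large $\varepsilon\mathcal R(0)$ may be before this fails. The answer involves
$$\sigma(q)=\frac{\chi(q)-1}{2\sqrt{\chi(q)}},\qquad
\mathfrak m=\kappa\Big(\int_0^\infty e^{-Kt}\sigma(q_d(t))\,dt\Big)^{-1}.\tag{6}$$
The minimum and maximum of $\sigma$ on $\mathcal Q$ are denoted by $\underline\sigma$ and $\bar\sigma$.

*Remark 1:* The classical law $\dot{\hat\theta}=\gamma r$ has no such threshold when $M,\hat M$ are constant and $K\ge\alpha$. Each eigenvalue $\ell$ of $M^{-1}\hat M$ gives the characteristic polynomial
$$s^3+\ell\big[(\alpha+K)s^2+(K\alpha+\gamma)s+\gamma\alpha\big].$$
For every $\varepsilon<1$ one has $\ell>1/2$, so this polynomial is Hurwitz.

## III. Proposed Methodology

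Put $x=r/\kappa$, $v=\dot x$, $\gamma=\|\Gamma\|$, and
$$\Phi=\frac\gamma2\Big(\|x\|^2-\frac{\log(1-\|x\|^2)}{\kappa^2}\Big),\qquad
\lambda=\gamma\Big(1+\frac1{\kappa^2(1-\|x\|^2)}\Big).$$
Then $\nabla\Phi=\lambda x$ and $\frac\gamma2\|x\|^2\le\Phi\le\lambda\|x\|^2$, and $\lambda(1-\|x\|^2)$ is bounded.

With $A=M^{-1}\hat M$, equations (1)–(3) give
$$\kappa v=h-AY\hat\theta,\qquad h=A(\psi-Kr)-M^{-1}f-\ddot q_d+\alpha\dot e.\tag{7}$$
Differentiating,
$$\dot v=-\lambda Bx+w,\qquad B=\gamma^{-1}AY\Gamma Y^\top,\qquad \kappa w=\dot h-\tfrac{d(AY)}{dt}\hat\theta.\tag{8}$$
Let $S$ and $\Omega$ be the symmetric and skew parts of the loop gain $B$. Exact inertia gives $\Omega=0$. For $n=2$, write $\Omega x=-\omega x^\perp$ and $L=v^\top x^\perp$.

### A. Motion Near the Constraint Using Impact Invariants

For $0<\nu\le1$, define
$$\begin{gathered}
a=x^\top Sx,\qquad p=x^\top v,\qquad J=p^2+(1-\|x\|^2)\|v\|^2,\\
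H=J+2a\Phi+\nu p+1,\qquad Z=\sqrt a\,\Big\|v-\frac paBx\Big\|\quad(x\ne0).
\end{gathered}\tag{9}$$
The function $H$ measures motion toward the wall $\|x\|=1$, and $Z$ measures motion along it. Note that $J\le\|v\|^2$. The gradient $\nabla_vJ=2px+2(1-\|x\|^2)v$ satisfies $\|\nabla_vJ\|\le4\sqrt J$ and $\nabla_vJ^\top v=2J$.

**Lemma 1.** *Let $B$ be bounded, $S\ge s_0I$ for some $s_0>0$, and $\|\dot B\|\le C(1+\|v\|)$.*

*(i) One has $H\ge\frac12(J+2a\Phi+1)$ and, with $C$ independent of $\nu$,*
$$\dot H\le2\nu\|v\|^2-\tfrac\nu2\lambda a+C\nu^{-2}+(\nabla_vJ+\nu x)^\top w.\tag{10}$$

*(ii) Let $n=2$ and let $\eta>0$ be small. On $\mathcal W_\eta=\{H<\eta^2Z^2,\ L>0\}$,*
$$\begin{gathered}
1-\|x\|^2\le C\eta^2,\qquad \Phi\le C\eta^2Z^2,\\
L=(1+O(\eta))\|v\|,\qquad Z=(1+O(\eta))\sqrt a\,\|v\|,
\end{gathered}\tag{11}$$
$$Z\dot Z=\omega L\|v\|^2+\tfrac12\nabla_v(Z^2)^\top w+O\big(\eta\|B-I\|\|v\|^3+\|\dot B\|\|v\|^2\big).\tag{12}$$
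*The constants in (ii) depend only on $s_0$ and the bound on $B$. A solution can leave $\mathcal W_\eta$ only through $H=\eta^2Z^2$.*

*Proof.* (i) The lower bound follows from $|p|\le(J+1)/2$. Differentiation along (8) gives
$$\dot p=\|v\|^2-\lambda a+x^\top w,\tag{13}$$
$$\tfrac d{dt}(J+2a\Phi)=2\dot a\Phi-2\lambda(1-\|x\|^2)v^\top Bx+\nabla_vJ^\top w.\tag{14}$$
The first two terms on the right of (14) are bounded in absolute value by
$$C(1+\|v\|)(1+\Phi)\le\nu\|v\|^2+C\nu^{-1}(1+\Phi)^2.$$
Since $\Phi$ grows logarithmically in $\lambda$, one has $(1+\Phi)^2\le C(1+\lambda a)^{1/3}$. Young's inequality then gives, for any fixed $C_1$,
$$C_1\nu^{-1}(1+\Phi)^2\le\tfrac\nu4\lambda a+C\nu^{-2}.\tag{15}$$
Adding $\nu$ times (13) to (14) proves (10).

(ii) Since $Z\le C\|v\|$, part (i) gives
$$J+2a\Phi+1\le2\eta^2Z^2\le C\eta^2\|v\|^2.$$
In particular $|p|\le C\eta\|v\|$. Together with $L^2=\|v\|^2-J$, this proves (11) and keeps $L$ away from zero.

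The function $Z$ is unchanged when a multiple of $Bx$ is added to $v$, so $\lambda$ does not enter $\dot Z$. With $b=\|Bx\|^2/a$,
$$Z^2=a\|v\|^2-2p\,v^\top Bx+bp^2.$$
The contribution of $\dot x=v$ to $Z\dot Z$ is therefore
$$-\|v\|^2v^\top\Omega x+p\big(b\|v\|^2-v^\top Sv+\tfrac12p\,\nabla b^\top v\big).$$
The first term equals $\omega L\|v\|^2$. In the second, $b-1$, $\nabla b$ and $S-I$ are all $O(\|B-I\|)$. The other terms in (12) come from $w$ and $\dot B$. ∎

### B. Inertia Margin Using a Corrected Lyapunov Function

Assumption 2 holds in this subsection and the next, with $\nu=\sqrt\varepsilon$ and $\varepsilon\to0$. Now $B=A$, and
$$\dot r=B(\tilde\theta-Kr)+(B-I)(\ddot q_d-\alpha\dot e)-\varepsilon M^{-1}f_X.$$
Since $\dot q$ is bounded and $\ddot q=O(1+\|v\|)$,
$$\begin{gathered}
\|B-I\|+\|\dot B\|=O(\varepsilon),\qquad v=B(\tilde\theta/\kappa-Kx)+O(\varepsilon),\\
w=-Kv+O(\varepsilon)(1+\|v\|).
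\end{gathered}\tag{16}$$
These estimates are uniform in $\theta$.

**Lemma 2.** *Every error profile satisfies $\|\Omega\|\le\varepsilon\sigma(q)+O(\varepsilon^2)$. If $n=2$ or $\hat M$ is constant, there are a profile $X_*$ and an oriented plane $\Pi$ such that the set $\{e,r,\tilde\theta\in\Pi\}$ is invariant and $\omega=\varepsilon\sigma(q)+O(\varepsilon^2)$ on $\Pi$.*

*Proof.* Let $D$ be $\frac12\log\hat M$, shifted by a multiple of $I$ so that $\|D\|=\frac14\log\chi$. The map $\mathcal DX=DX-XD$ has norm at most $\frac12\log\chi$. By (4), up to $O(\varepsilon^2)$,
$$\Omega=\tfrac\varepsilon2\big(\hat M^{1/2}X\hat M^{-1/2}-\hat M^{-1/2}X\hat M^{1/2}\big)=\varepsilon\sinh(\mathcal D)X.$$
The power series of $\sinh$ gives $\|\sinh(\mathcal D)X\|\le\sinh(\frac12\log\chi)=\sigma$.

Let $\xi_1,\xi_2$ be unit eigenvectors for the largest and smallest eigenvalues of $\hat M$, and put $X_*=\xi_1\xi_2^\top+\xi_2\xi_1^\top$. Then
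$$\sinh(\mathcal D)X_*=\sigma(\xi_1\xi_2^\top-\xi_2\xi_1^\top).$$
For $n=2$, take $\xi_2=\xi_1^\perp$. Then $X_*$ does not depend on the sign of $\xi_1$, so it is smooth near $\mathcal Q$ and can be extended by a cutoff. For constant $\hat M$, one has $f_{X_*}=0$, and the range of $B-I$ lies in $\Pi=\operatorname{span}(\xi_1,\xi_2)$. This gives the invariance. ∎

Consider the corrected Lyapunov function
$$E=\tfrac12v^\top S^{-1}v+\Phi-p\,v^\top\Omega x+\nu p,\qquad y=\varepsilon\sqrt{2E}.\tag{17}$$
It satisfies $2E=(1+O(\nu))(\|v\|^2+2\Phi)$. Hence, by (16),
$$y=(1+O(\nu))\,\varepsilon\mathcal R/\kappa+O(\varepsilon).$$

**Lemma 3.** *(i) While $\varepsilon\|v\|$ is below a fixed bound,*
$$\dot E\le\big(\varepsilon\sigma(q)\|v\|-K+C\nu\big)\|v\|^2-\tfrac\nu2\lambda\|x\|^2+C\varepsilon.\tag{18}$$

*(ii) Fix $T$ and $0<y_1<y_2$. If $y\in[y_1,y_2]$ on $[0,t_1]$ with $t_1\le T$, then on that interval $e=O(\nu)$ and*
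$$\dot y\le\sigma(q_d(t))y^2-Ky+o(1).\tag{19}$$

*Proof.* (i) The terms of $\dot E$ that contain $\lambda$ are
$$\begin{aligned}
&\lambda\big[-v^\top S^{-1}\Omega x+a\,v^\top\Omega x+p(Bx)^\top\Omega x-\nu a\big]\\
&\qquad=-\lambda(1-\|x\|^2)v^\top\Omega x+O(\varepsilon^2)\lambda\|v\|-\nu\lambda a,
\end{aligned}$$
where $x^\top\Omega x=0$ was used. Their sum is at most $C\varepsilon(1+\|v\|^2)-(\nu-C\varepsilon)\lambda\|x\|^2$.

The terms that contain $w$ or $\dot B$ sum to
$$-K\|v\|^2-K\nu p+O(\varepsilon)(1+\|v\|^2),$$
and $K\nu|p|\le\frac\nu4\lambda\|x\|^2+C\nu\|v\|^2$. The remaining terms are $-\|v\|^2v^\top\Omega x+\nu\|v\|^2$. Lemma 2 now gives (18).

(ii) Substitute $\varepsilon^2\|v\|^2=y^2-2\varepsilon^2\Phi+O(\nu)$ in (18), and absorb $2K\Phi$ by (15). This gives
$$\dot y\le\sigma(q)y^2-Ky+C\nu.$$
In particular, $y$ has uniformly bounded total variation on $[0,t_1]$. It remains to estimate $e$.

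Integrating (13) gives $\int_0^{t_1}\lambda\le C\varepsilon^{-2}$. Since $\Phi\le C\sqrt\lambda$, it follows that $\int_0^{t_1}\Phi\le C\varepsilon^{-1}$. Furthermore,
$$\tfrac d{dt}\big[(1+\|x\|^2)v-2px\big]=-2\|v\|^2x-\lambda(1-\|x\|^2)x+O(\varepsilon\lambda+\|w\|).$$
Multiplying by $\varepsilon^2$ and integrating yields $\int_0^ty^2x=O(\nu)$ for $t\le t_1$. The function $y^{-2}$ has uniformly bounded variation, so integration by parts gives $\int_0^tx=O(\nu)$. Finally, $\dot e=\kappa x-\alpha e$ and $e(0)=0$ imply $e=O(\nu)$. ∎

**Theorem 1.** *Consider (1), (3) under Assumptions 1 and 2, and fix $\delta\in(0,1)$.*

*(i) For every error profile $X$ and all sufficiently small $\varepsilon>0$, every solution with $\varepsilon\mathcal R(0)\le(1-\delta)\mathfrak m$ is $\delta$-safe.*

*(ii) Suppose that $n=2$ or $\hat M$ is constant, and let $X=X_*$. For all sufficiently small $\varepsilon>0$, some solution with $\varepsilon\mathcal R(0)\le(1+\delta)\mathfrak m$ escapes.*

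*Proof.* The comparison equation $\dot{\bar y}=\sigma(q_d(t))\bar y^2-K\bar y$ has the solution
$$\bar y(t)=e^{-Kt}\Big(\frac1{\bar y(0)}-\int_0^te^{-Ks}\sigma(q_d(s))\,ds\Big)^{-1}.\tag{20}$$
It tends to zero if $\bar y(0)<\mathfrak m/\kappa$, and it blows up in finite time if $\bar y(0)>\mathfrak m/\kappa$.

(i) Put $y_1=K/(2\bar\sigma)$. On $\{y\le y_1\}$, (18) gives
$$\dot E\le-c\nu E+C\varepsilon.\tag{21}$$
This set is therefore forward invariant, and $\limsup E=O(\nu)$ in it. A bound on $E$ bounds $\tilde\theta$ and keeps $x$ away from the wall. Hence every solution that reaches this set is $\delta$-safe.

Suppose $y(0)>y_1$. Take $\bar y(0)=(1-\delta/2)\mathfrak m/\kappa$, which exceeds $y(0)$ for small $\varepsilon$. Put $y_2=1+\sup\bar y$, and choose $T$ with $\bar y(T)<y_1$. By (19) and Gronwall's inequality, $y\le\bar y+o(1)$ as long as $t\le T$ and $y$ stays in $[y_1,y_2]$. Thus $y$ cannot reach $y_2$, and it reaches $y_1$ by time $T$.

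(ii) Work in $\Pi$, and put $\eta=\varepsilon^{1/8}$ and $z=\varepsilon Z$. The function $Z^2$ is quadratic in $v$, so (11), (12) and (16) give, on $\mathcal W_\eta$,
$$\dot z=(\sigma(q)+o(1))z^2-(K+O(\varepsilon))z,\qquad y=(1+o(1))z.\tag{22}$$
No upper bound on $z$ is needed here. Next insert (16) in (10), write $J=H-2a\Phi-\nu p-1$, and use (15). The result is
$$\dot H\le-2KH-\tfrac\nu4\lambda a+C\nu\|v\|^2+C\nu^{-2}.\tag{23}$$

Let $z_0=(1+\delta/2)\mathfrak m/\kappa$. Choose $r(0)$ and $\tilde\theta(0)$ so that, at $t=0$,
$$1-\|x\|^2=\varepsilon^2,\qquad p=0,\qquad L>0,\qquad z=z_0.\tag{24}$$
Then $H(0)=O(\log(1/\varepsilon))$ and $\varepsilon\mathcal R(0)=\kappa z_0+o(1)\le(1+\delta)\mathfrak m$.

Let $T$ be the blow-up time of (20) from $z_0$, and consider times up to $T+1/K$. On $\mathcal W_\eta$ one has $\dot z\ge-(K+C\varepsilon)z$, so $z$ stays above a positive constant. Together with (23), this yields
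$$\tfrac d{dt}(H/Z^2)\le C\nu.$$
Since $\nu=o(\eta^2)$, the solution remains in $\mathcal W_\eta$ during these times, as long as it exists. By (11), it can cease to exist only if $z$ is unbounded.

Until $z$ reaches $4K/\underline\sigma$, Lemma 3 gives $q=q_d+o(1)$. By (22), $z$ then stays within $o(1)$ of $\bar y$, so it reaches that level before time $T$. From then on $\dot z\ge\underline\sigma z^2/2$, and $z\to\infty$ within a further time $1/(2K)$. Consequently $\|v\|$, $\|\ddot q\|$ and, by (1), $\|\tau\|$ tend to infinity. ∎

### C. Bounded Estimates Using Parameter Projection

The usual remedy for a growing estimate is projection [14]. Replace the update law by
$$\dot{\hat\theta}=\lambda r-\beta\hat\theta,\qquad
\beta=\big(\|\hat\theta\|-\bar\theta+1\big)_+\frac{(\lambda r^\top\hat\theta)_+}{\|\hat\theta\|^2},\tag{25}$$
where $s_+=\max\{s,0\}$, $\bar\theta>1$, and $\beta=0$ near $\hat\theta=0$. This law is locally Lipschitz and leaves the ball $\|\hat\theta\|\le\bar\theta$ invariant. Solutions are started in that ball.

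**Theorem 2.** *Let Assumptions 1 and 2 hold with the update law (25). Fix $\theta$, $\rho>0$ and $\delta\in(0,1)$, and let $\bar\theta=\rho/\varepsilon$.*

*(i) If $\rho<K\kappa/\bar\sigma$, then for every $X$ and all sufficiently small $\varepsilon>0$, every solution is $\delta$-safe.*

*(ii) Suppose that $n=2$, or that $\hat M$ is constant and $\theta\in\Pi$. Let $X=X_*$ and $\rho>K\kappa/\underline\sigma$. For all sufficiently small $\varepsilon>0$, some solution has bounded torque and satisfies $(1-\delta)\kappa\le\|r(t)\|<\kappa$ for all $t\ge0$.*

*For constant $\hat M$, both thresholds equal $\mathfrak m$.*

*Proof.* Projection adds $\beta B\hat\theta/\kappa=-\beta(v+O(1))$ to $w$, where $0\le\beta\le C\varepsilon\lambda$. By (16), $\varepsilon\|v\|\le\rho/\kappa+o(1)$ everywhere. Wherever $\beta>0$, one has $\varepsilon\|v\|=\rho/\kappa+o(1)$.

(i) The gradient $\nabla_vE$ equals $v+O(\varepsilon\|v\|+\nu)$, and $\|v\|$ is large wherever $\beta>0$. The new term therefore contributes nonpositively to $\dot E$, and (18) remains valid. Since $\bar\sigma\rho/\kappa<K$, (21) holds along the whole solution.

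(ii) Because $\theta\in\Pi$, the planar dynamics remain invariant. Fix $z_0\in(K/\underline\sigma,\rho/\kappa)$ and start from (24). With $\eta=\varepsilon^{1/8}$, consider the subset of $\mathcal W_\eta$ on which
$$z\ge z_0,\qquad H\le\tfrac12\eta^2z_0^2/\varepsilon^2.$$
On the face $z=z_0$ the projection is inactive, and (22) gives $\dot z>0$.

The projection contributes at most
$$\beta(-2J+C\sqrt J+C)\le C\varepsilon\lambda\le\tfrac\nu4\lambda a$$
to $\dot H$. Hence (23) gives $\dot H\le-2KH+C\nu/\varepsilon^2$, which is negative on the other face. The set is thus forward invariant. In it, $\hat\theta$ and $\Phi$ are bounded, and $1-\|x\|^2\le C\eta^2$. ∎

### D. Escape from Zero Tracking Error Using a Billiard Limit

Assumption 2 is now dropped. Let $B_0$ be the value of $B$ at $t=0$, $q=q_d(0)$, $\dot q=\dot q_d(0)$.

**Theorem 3.** *Consider (1), (3) with $n=2$ under Assumption 1. Suppose that $B_0+B_0^\top>0$ and $B_0\ne B_0^\top$. There are $\kappa_0>0$ and $\zeta\in\mathbb R^m$ such that, for each $\kappa\le\kappa_0$ and all sufficiently large $N$, the solution with*
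$$e(0)=\dot e(0)=0,\qquad\hat\theta(0)=N\zeta$$
*escapes. So do all solutions with $(r(0),\hat\theta(0))$ sufficiently close to these values. If $Y$ does not depend on $\dot q$, every $\kappa>0$ is allowed.*

*Proof.* If $Y$ does not depend on $\dot q$, fix $\kappa$ and put $\mu=0$. Otherwise put $\mu=\kappa\le1$, and write $C_\kappa$ for those constants that depend on $\kappa$.

Since $\|\dot e\|\le2\kappa$, one has $\|B-B_0\|\le C(t+\mu)$. Orient the plane so that $\omega>0$ at $B_0$. For small $\mu$, the bounds $S\ge s_0I$ and $\omega\ge c$ then hold on a fixed interval $[0,t_*]$.

Define
$$P=\gamma^{-1}\Gamma Y^\top B^{-1},\qquad k=\hat\theta/\kappa+Pv.$$
The barrier terms cancel in $\dot k=Pw+\dot Pv$. Since $\ddot q=\kappa v+O(1)$, the derivatives of $AY$, $B$ and $P$ are $O(1+\mu\|v\|)$. Thus (8) gives
$$\|w\|+\|\dot k\|+\|\dot B\|\|v\|\le C_\kappa(1+\|v\|+\|k\|)+C\mu\|v\|(\|v\|+\|k\|).\tag{26}$$

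*Step 1: an open escape region.* Take $\nu=1$ and
$$\mathcal T=\{(x,v)\in\mathcal W_\eta,\ \|k\|<Z,\ Z>Z_0\}.$$
In $\mathcal T$, Lemma 1 and (26) give
$$\begin{gathered}
\dot Z\ge(c-C\eta-C\mu)Z^2-C_\kappa Z,\\
\dot H\le C_\kappa Z^2+C\mu Z^3,\qquad
\|\dot k\|\le C_\kappa Z+C\mu Z^2.
\end{gathered}$$
Choose $\eta$ small, then require $\mu$ to be small relative to $\eta^2$, and then choose $Z_0=Z_0(\kappa)$ large. This yields
$$\dot Z\ge cZ^2/2,\qquad\dot H<\tfrac d{dt}(\eta^2Z^2),\qquad\|\dot k\|<\dot Z.$$
So $\mathcal T$ is forward invariant on $[0,t_*]$. In $\mathcal T$, a bound on $Z$ bounds both $\Phi$ and $\hat\theta$. For large $Z_0$, every solution that enters $\mathcal T$ before $t_*/2$ therefore has $Z\to\infty$ before $t_*$, and it escapes.

*Step 2: a billiard orbit from the center.* Let a particle leave the center of the unit disk with unit velocity $\xi$. It moves freely inside the disk, and at the wall its velocity changes by
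$$v\mapsto v-2B_0x/a,\qquad a=x^\top B_0x.$$
Free flight preserves $J=1$, and each impact changes $p$ from $1$ to $-1$. In terms of the polar angle $\phi$ of an impact and the incoming value of $L$, the impact map is
$$L^+=L+g(\phi),\qquad\phi^+=\phi+2\operatorname{arccot}L^+,\qquad g=\frac{2\omega-a'(\phi)}{a(\phi)},$$
where $\operatorname{arccot}$ takes values in $(0,\pi)$.

This map is a diffeomorphism of the cylinder, and the form $L^+d\phi^+-L\,d\phi-g\,d\phi$ is exact. Each iteration therefore increases $\oint L\,d\phi$, taken over a curve that winds once, by
$$F=\int_0^{2\pi}g\,d\phi=2\omega\int_0^{2\pi}\frac{d\phi}{a}>0.$$
Orbits from the center form the circle $\{L=0\}$. Its $i$th image is a simple closed curve that winds once, so Green's theorem gives
$$iF=\oint L\,d\phi\le2\pi\max L.$$
Hence orbits from the center attain arbitrarily large values of $L$.

At the midpoint of a chord, $p=0$ and $Z^2\ge s_0L^2$. Fix $\xi$, its orbit $\bar x(s)$, and a midpoint time $s_*$ at which $L>0$ and $\eta^2Z^2>2$.

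*Step 3: passage to the limit.* Put $\zeta=-P(0)\xi$ and $\Lambda=N/\kappa$. Since $AYP=I$, (7) shows that $v(0)-\Lambda\xi$ and $k(0)$ are bounded by $C_\kappa$. It suffices to prove that the solution lies in $\mathcal T$ at time $s_*/\Lambda$, for small $\mu$ and large $N$.

If this were false, there would be a sequence of counterexamples with $\mu_j\to0$, in which $\Lambda_j$ can be taken as large as desired in terms of $\kappa_j$. Use the time $s=\Lambda t$. Divide $v,k$ by $\Lambda$, divide $\lambda,\Phi,w$ by $\Lambda^2$, and compute $p,J$ from the rescaled velocity.

Stop at the first time $s_j$ at which $\|v\|+\|k\|$ reaches a constant $V$, chosen below, or at $s_*$ if that comes first. The solution exists until then, because (10) bounds $\Phi$. On $[0,s_j]$, (26) shows that $w\to0$ and $k\to0$ uniformly, and also $B\to B_0$. Moreover, $\lambda\to0$ uniformly on compact subsets of the open disk.

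By (13), $\int\lambda a\,ds$ is bounded, and so is $\int\lambda\,ds$. The unscaled inequality $\Phi\le C_\kappa\sqrt\lambda$ now gives $\int\Phi\,ds\le C_\kappa/\Lambda$. By (14), $J+2a\Phi\to1$ uniformly. Hence $J\to1$ in $L^1$, and $|p|\le1+o(1)$.

The velocities have uniformly bounded variation. Pass to a subsequence with $s_j\to s_\infty$, and apply Helly's theorem on $[0,s_\infty)$. The limit is a Lipschitz path in the closed disk with $J=1$ almost everywhere. Its acceleration is $-B_0x$ times a measure carried by the set of contact times.

At almost every contact time $p=0$, and so $J=0$. The contact set is therefore null. Between two contacts the path is a chord, on which $p$ rises from $-1$ to $1$ at rate $\|v\|^2\le V^2$. There are thus finitely many chords, and so finitely many contacts. At each contact the velocity jumps along $B_0x$, and $p$ changes from $1$ to $-1$. The limit is therefore $\bar x$.

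Equations (8) and (13) now give
$$\|v(s_j)\|\le1+C\int_0^{s_j}\lambda a\,ds+o(1)\le1+C\Big(1+\int_0^{s_*}\|\bar x'\|^2ds\Big)+o(1),$$
where $C$ depends only on $B_0$. Choose $V$ above this bound. Then $s_j=s_*$ for large $j$.

Near $s_*$ the paths are away from the wall, so their positions and velocities converge at $s_*$. In the original variables,
$$H/\Lambda^2\to1,\qquad k/\Lambda\to0,\qquad\lim\eta^2Z^2/\Lambda^2>2,$$
and $L>0$. These solutions lie in $\mathcal T$, which is a contradiction. The claim about nearby initial data follows because $\mathcal T$ is open. ∎

*Remark 2:* A leakage term $-c\hat\theta$ in the update law preserves (26). Theorem 3 therefore also holds with leakage.

## IV. Illustrative Example

The calculations below are analytical. Consider the two-link arm of [1], with
$$\hat M=\begin{bmatrix}p_1+2p_3\cos q_2&p_2+p_3\cos q_2\\p_2+p_3\cos q_2&p_2\end{bmatrix},\qquad
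q_d=\begin{bmatrix}0.5\sin t\\2\cos(t/4)\end{bmatrix},$$
$(p_1,p_2,p_3)=(3.473,0.196,0.242)$, $K=10$ and $\Gamma=10I$.

The Coriolis parameter and the two viscous friction coefficients have the regressor
$$Y_0=\begin{bmatrix}-(2\dot q_1\dot q_2+\dot q_2^2)\sin q_2&\dot q_1&0\\\dot q_1^2\sin q_2&0&\dot q_2\end{bmatrix}.$$
Following the error equation of [1], take $\psi=0$ and $Y=[-\hat M^{-1}Y_0,\ \alpha\dot e-\ddot q_d]$.

Suppose that the true first inertia parameter is $p_1+\Delta$. Put $\iota=(1,0)^\top$ and $u=\hat M^{-1}\iota$. At the initial point,
$$B_0=\Big(I-\frac{\Delta}{1+\Delta u_1}u\iota^\top\Big)YY^\top,\qquad
Y_0Y_0^\top=\operatorname{diag}\Big(\frac14,\frac{\sin^22}{16}\Big),\qquad\ddot q_d^\top\iota=0.$$
Since $YY^\top>0$, the symmetric part of $B_0$ is positive definite for small $\Delta$.

For $\Delta\ne0$, symmetry of $B_0$ would require $YY^\top\iota=\hat M^{-1}Y_0Y_0^\top u$ to be parallel to $u$. This happens only if $u_2=0$, that is, only if $\hat M_{12}=0$. But $\hat M_{12}=p_2+p_3\cos2\approx0.095$. Theorem 3 thus applies to every sufficiently small nonzero error in $p_1$. It does not determine whether the value $\kappa=0.56$ used in [1] lies below $\kappa_0$.

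For the same arm and reference under Assumption 2, one has $\chi\approx17$ and $\sigma\approx1.94$ at $t=0$. These values hardly change on the time scale $1/K$, so (6) gives $\mathfrak m\approx5.2\,\kappa$. At $\kappa=0.56$, the leading-order safety condition is $\varepsilon\mathcal R(0)<2.9$, and its right side shrinks in proportion to $\kappa$.

## V. Conclusion

When the barrier acts only through the update law, an inertia error can drive the filtered error ever faster along the constraint boundary. For the identity regressor, scalar gains and small inertia errors, $\varepsilon\mathcal R(0)<\mathfrak m$ is the leading-order safety condition. It is sharp for two degrees of freedom and for constant nominal inertia. In the latter case it also gives the sharp projection radius. For two degrees of freedom and tight constraints, a large initial estimate can cause the same escape with general regressors and no initial tracking error. The exact margin for general regressors, its sharpness for varying inertia when $n\ge3$, and the motion after saturation remain open.
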